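# Completion and finite sample approximations of the Sinkhorn divergence on Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian measures on a Hilbert space, Minh showed that the quadratic Sinkhorn divergence is controlled by the Hilbert–Schmidt norm of the covariance, whereas the Wasserstein distance requires the trace norm. We determine the structure behind this for arbitrary measures. Our first main result identifies the completion of the square-integrable probability measures under the Sinkhorn divergence. It is a space of *generalized random fields*, whose samples may have infinite norm. It contains the Gaussian free field in dimensions two and three, and it grows strictly with the regularization parameter $\epsilon$. Between any two such fields, entropic transport has a unique solution, and the Sinkhorn divergence is finite, positive definite and independent of the smoothing used to compute it. Our second main result is statistical. A split-sample estimator is consistent on the whole completion. For sub-Gaussian fields with a Hilbert–Schmidt variance proxy $Q$, it converges at rate $n^{-1/2}$ and is asymptotically normal, for *every* $\epsilon>0$. Its sample complexity lies between two universal powers of the Fredholm determinant $\det(I+4Q^2/\epsilon^2)$.

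## 1 Introduction

This paper concerns the quadratic Sinkhorn divergence $S_\epsilon$ between arbitrary probability measures on an infinite-dimensional Hilbert space $H$. We ask what its natural domain is, which sequences converge in it, and how many samples are needed to compute it. The starting point is the work of Minh [16] on Gaussian measures.

On compact sets, $S_\epsilon$ is positive definite and metrizes weak convergence [5]. Using the formulas of [15], Minh [16] found that infinite dimensions are different. Centered Gaussian measures converge in $S_\epsilon$ as soon as their covariances converge in Hilbert–Schmidt norm, even when they do not converge weakly. He deduced dimension-independent rates for an estimator that fits Gaussians to the data. Gaussian entropic transport on Hilbert space has been developed further in [7].

A Hilbert–Schmidt limit of covariance operators need not have finite trace. It is then the covariance of a generalized random field, and the transport costs that define $S_\epsilon$ are infinite. This suggests that the divergence extends beyond measures on $H$. Entropic couplings of infinite cost were studied in [8] for cost functions that are finite and continuous. Here the cost itself may be infinite almost everywhere, and outside the Gaussian case there is no formula to extend.

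The statistical theory has two main branches. On $\mathbb R^d$, the rate $n^{-1/2}$ holds for bounded or sub-Gaussian measures with constants depending on $d$ [6, 14]; see [22] for minimax rates. For bounded costs it holds with dimension-free constants [18, 21, 11]. Unbounded costs have also been treated when one marginal has low complexity, see [9] and its references. Central limit theorems are known in both branches [2, 10]. To our knowledge, these results do not give the parametric rate for the empirical cost between two Wiener measures, nor any rate for fields of infinite norm.

**Contributions of this work**

1. We identify the completion of $\mathcal P_2(H)$ under $S_\epsilon$, solve the entropic transport problem on it, and show that all approximations of the identity lead to the same divergence and coupling (Theorems 3 and 4).
2. We characterize Sinkhorn convergence on $\mathcal P_2(H)$. The resulting notions of convergence are different for different values of $\epsilon$ (Theorem 5).
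3. We prove consistency of a nonparametric estimator on the whole completion (Theorem 6). We obtain the rate $n^{-1/2}$ and a central limit theorem under one assumption that covers bounded measures on $H$, sub-Gaussian measures on $\mathbb R^d$, and sub-Gaussian fields (Theorem 7). For the last class we determine the sample complexity of the estimator up to a universal power (Theorem 8).

## 2 Background and previous work

**Entropic regularization and Sinkhorn divergence.** Let $\mathcal P_2(H)$ be the set of Borel probability measures on $H$ with finite second moment. For $\mu,\nu\in\mathcal P_2(H)$, with $\gamma$ ranging over their couplings,
$$\mathrm{OT}_\epsilon(\mu,\nu)=\min_\gamma\Big\{\int\|x-y\|^2d\gamma+\epsilon\,\mathrm{KL}(\gamma\|\mu\otimes\nu)\Big\},$$
$$S_\epsilon(\mu,\nu)=\mathrm{OT}_\epsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\epsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\epsilon(\nu,\nu).$$
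Throughout, $\tau=\epsilon/2$. The second moments cancel in $S_\epsilon$, which leaves
$$S_\epsilon(\mu,\nu)=\Phi_\epsilon(\mu,\mu)+\Phi_\epsilon(\nu,\nu)-2\Phi_\epsilon(\mu,\nu),\tag{1}$$
$$\Phi_\epsilon(\mu,\nu)=\sup_\gamma\Big\{\int\langle x,y\rangle\,d\gamma-\tau\,\mathrm{KL}(\gamma\|\mu\otimes\nu)\Big\}.\tag{2}$$
In particular $S_\epsilon(\mu,\delta_0)=\Phi_\epsilon(\mu,\mu)$.

**Theorem 1 (Gaussian measures, [15, 16]).** *For positive trace class operators $A,B$,*
$$S_\epsilon(\mathcal N(0,A),\mathcal N(0,B))\le\tfrac3\epsilon(\|A\|_{\rm HS}+\|B\|_{\rm HS})\|A-B\|_{\rm HS}.$$
*If $A$ has eigenvalues $q_j$, the closed formula for $S_\epsilon$ can be written as*
$$S_\epsilon(\mathcal N(0,A),\delta_0)=\sum_j\max_{0\le\rho<1}\Big\{\rho q_j+\frac\tau2\log(1-\rho^2)\Big\}.\tag{3}$$

We also use the following classical result [3, 19], in the form of [17, Theorem 2.1].

**Theorem 2 (Schrödinger system).** *Let $\mu,\nu$ be probability measures on standard Borel spaces. Let $R$ be a probability measure equivalent to $\mu\otimes\nu$, with $\mathrm{KL}(\mu\otimes\nu\|R)<\infty$. Then there are $f\in L^1(\mu)$ and $g\in L^1(\nu)$ such that $e^{f(x)+g(y)}R$ is a coupling of $\mu$ and $\nu$. The sum $f(x)+g(y)$ is unique almost everywhere.*

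**Generalized random fields.** A *field* is a bounded linear map $X:H\to L^2(\Omega,\mathbb P)$. Fix an orthonormal basis $(e_j)$. The law $\mu$ of $X$, which we also call a field, is the law of the coordinates $x_j=X(e_j)$ on $\mathbb R^{\mathbb N}$. It determines the joint law of any $X(h_1),\dots,X(h_k)$, so the choice of basis is immaterial. We write $\mu_n\rightharpoonup\mu$ if all these joint laws converge weakly.

The second moment operator is defined by $\langle\Gamma_\mu h,h'\rangle=\mathbb E\,X(h)X(h')$. The elements of $\mathcal P_2(H)$ are the fields with $\operatorname{Tr}\Gamma_\mu<\infty$. For a bounded operator $T$, let $TX$ be the field $h\mapsto X(T^*h)$ and let $T\mu$ be its law.

An *approximate identity* is a sequence of Hilbert–Schmidt operators with $\|T_n\|\le1$ and $T_n\to I$ strongly. Galerkin projections and heat kernel smoothing on a torus are examples. For every field, $T_n\mu\in\mathcal P_2(H)$.

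Let $\mathcal F_{\rm HS}$ be the set of fields for which $\Gamma_\mu$ is Hilbert–Schmidt. If $\mu,\nu\in\mathcal F_{\rm HS}$ and $P$ projects onto a finite set $J$ of coordinates, then
$$\Big\|\sum_{j\in J}x_jy_j\Big\|^2_{L^2(\mu\otimes\nu)}=\operatorname{Tr}(P\Gamma_\mu P\Gamma_\nu)\le\|\Gamma_{P\mu}\|_{\rm HS}\|\Gamma_{P\nu}\|_{\rm HS}.\tag{4}$$
Hence $\langle x,y\rangle=\sum_jx_jy_j$ converges in $L^2(\mu\otimes\nu)$, and (4) extends to infinite $J$. The sum is the integral kernel of $XY^*$, so it does not depend on the basis. On $\mathcal F_{\rm HS}$ we define $\Phi_\epsilon$ by (2), restricted to couplings with a *bounded* density with respect to $\mu\otimes\nu$. On $\mathcal P_2(H)$ this restriction changes nothing (Section 5.1).

For a positive operator $Q$, let $\mathcal G(Q)$ be the class of *sub-Gaussian fields*, defined by
$$\mathbb E\,e^{X(h)}\le2\exp\big(\tfrac12\langle Qh,h\rangle\big),\qquad h\in H.$$
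Every Gaussian field $\mu$ lies in $\mathcal G(\Gamma_\mu)$. The class $\mathcal G(Q)$ also contains the random sign series with covariance $Q$, and is closed under mixtures and limits.

**Notation.** The space $H$ is real, separable and infinite-dimensional. We write $P_d$ for the projection onto the first $d$ coordinates, $P_d^\perp=I-P_d$, and $(a\oplus b)(x,y)=a(x)+b(y)$. The letter $C$ denotes a universal constant that may change between occurrences.

## 3 Completion and convergence

**Definition 1 (Energy).** The *energy* of a field is
$$\mathcal E_\epsilon(\mu)=\sup\{S_\epsilon(T\mu,\delta_0):\ T\text{ of finite rank},\ \|T\|\le1\}.$$
Let $\mathcal F_\epsilon=\{\mu:\mathcal E_\epsilon(\mu)<\infty\}$ and $\mathcal F_0=\bigcap_{\epsilon>0}\mathcal F_\epsilon$. A sequence in $\mathcal F_\epsilon$ *converges in energy* to $\mu\in\mathcal F_\epsilon$ if $\mu_n\rightharpoonup\mu$ and $\mathcal E_\epsilon(\mu_n)\to\mathcal E_\epsilon(\mu)$.

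**Proposition 1 (Energy and Hilbert–Schmidt norm).**

1. *Every field satisfies $\|\Gamma_\mu\|_{\rm HS}\le2\sqrt{\tau\mathcal E_\epsilon(\mu)}+2\mathcal E_\epsilon(\mu)$. On $\mathcal F_{\rm HS}$ one has $\mathcal E_\epsilon(\mu)=\Phi_\epsilon(\mu,\mu)$.*
2. *If $Q$ is Hilbert–Schmidt, then $\mathcal G(Q)\subset\mathcal F_0$. Thus a Gaussian field has finite energy if and only if its covariance is Hilbert–Schmidt.*
3. *For $0<\epsilon<\epsilon'$, one has $\mathcal P_2(H)\subsetneq\mathcal F_0\subsetneq\mathcal F_\epsilon\subsetneq\mathcal F_{\epsilon'}\subsetneq\mathcal F_{\rm HS}$.*

We define $S_\epsilon$ on $\mathcal F_\epsilon$ by (1).

**Theorem 3 (Entropic transport between fields).** *Let $\mu,\nu\in\mathcal F_\epsilon$.*

1. *There is a unique coupling whose density with respect to $\mu\otimes\nu$ has the form*
$$\xi(x,y)=\exp\frac{\langle x,y\rangle-\phi(x)-\psi(y)}{\tau},\qquad\phi\in L^1(\mu),\ \psi\in L^1(\nu).$$
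*One has $\Phi_\epsilon(\mu,\nu)=\int\phi\,d\mu+\int\psi\,d\nu$. Every maximizing sequence in (2) converges to this coupling in total variation.*
2. *$0\le S_\epsilon(\mu,\nu)<\infty$, and $S_\epsilon(\mu,\nu)=0$ if and only if $\mu=\nu$.*
3. *If $\mu_n\to\mu$ and $\nu_n\to\nu$ in energy, then $S_\epsilon(\mu_n,\nu_n)\to S_\epsilon(\mu,\nu)$.*
4. *For any approximate identities $(T_n)$ and $(T_n')$, one has $T_n\mu\to\mu$ in energy and*
$$S_\epsilon(T_n\mu,T_n'\nu)\to S_\epsilon(\mu,\nu).$$
*The corresponding optimal densities satisfy $\xi_n(T_nx,T'_ny)\to\xi(x,y)$ in $L^1(\mu\otimes\nu)$.*

*Conversely, if a field $\mu$ is not in $\mathcal F_\epsilon$, then $S_\epsilon(T_n\mu,\nu)\to\infty$ for every approximate identity and every $\nu\in\mathcal P_2(H)$.*

When $\nu=\mu$, uniqueness allows us to take $\phi=\psi$. We denote this function by $\phi_\mu$.

**Theorem 4 (Completion under the Sinkhorn divergence).** *A sequence in $\mathcal P_2(H)$ satisfies*
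$$\lim_{n,m\to\infty}S_\epsilon(\mu_n,\mu_m)=0$$
*if and only if it converges in energy to a field in $\mathcal F_\epsilon$. Every field in $\mathcal F_\epsilon$ is such a limit. Two such sequences $(\mu_n)$, $(\nu_n)$ have the same limit if and only if $S_\epsilon(\mu_n,\nu_n)\to0$. Convergence in energy is the convergence of a Polish topology on $\mathcal F_\epsilon$.*

**Theorem 5 (Convergence in Sinkhorn divergence).** *Let $\mu_n\in\mathcal F_\epsilon$ and $\mu\in\mathcal F_0$; for instance, let all of them lie in $\mathcal P_2(H)$. Then*
$$S_\epsilon(\mu_n,\mu)\to0\iff\mu_n\rightharpoonup\mu\ \text{ and }\ S_\epsilon(\mu_n,\delta_0)\to S_\epsilon(\mu,\delta_0).$$
*In that case $S_{\epsilon'}(\mu_n,\mu)\to0$ for all $\epsilon'\ge\epsilon$. On the other hand, for every $\epsilon_0>0$ there is a sequence in $\mathcal P_2(H)$ for which $S_\epsilon(\mu_n,\delta_0)$ tends to $0$ when $\epsilon>\epsilon_0$ and to $\infty$ when $\epsilon<\epsilon_0$.*

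**Discussion of results.** The energy takes the role that the second moment has for the Wasserstein distance. For Gaussians it is the sum (3), which behaves like $\sum_jq_j^2/(2\tau)$ for small eigenvalues. This accounts for the Hilbert–Schmidt norm in [16]. For general laws a Hilbert–Schmidt second moment is necessary but not sufficient, and both the completion and the topology depend on $\epsilon$.

The massive Gaussian free field on the $d$-dimensional torus has covariance $(1-\Delta)^{-1}$ on $L^2$, with eigenvalues of order $j^{-2/d}$. It lies in $\mathcal P_2(H)$ only for $d=1$, and in the completion exactly for $d\le3$.

## 4 Finite sample approximations

Let $\mathbf X=(X_i)_{i=1}^n$ and $\mathbf Y=(Y_j)_{j=1}^n$ be independent samples from $\mu,\nu\in\mathcal F_{\rm HS}$. The entries $\langle X_i,Y_j\rangle$ of the cross Gram matrix are almost surely well defined. Put
$$\widehat\Phi(\mathbf X,\mathbf Y)=\max_\gamma\sum_{i,j}\gamma_{ij}\big[\langle X_i,Y_j\rangle-\tau\log(n^2\gamma_{ij})\big],$$
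over nonnegative matrices with row and column sums $1/n$. This is the quantity computed by Sinkhorn's algorithm. With independent copies $\mathbf X'$ and $\mathbf Y'$, define
$$\widehat S_n=\widehat\Phi(\mathbf X,\mathbf X')+\widehat\Phi(\mathbf Y,\mathbf Y')-\widehat\Phi(\mathbf X,\mathbf Y)-\widehat\Phi(\mathbf X',\mathbf Y').$$
Independent batches in the self-comparison terms were used in [20]. The usual plug-in estimator is not available here. If $\|X\|=\infty$ almost surely, the diagonal coupling gives
$$\widehat\Phi(P_d\mathbf X,P_d\mathbf X)\ge\frac1n\sum_i\|P_dX_i\|^2-\tau\log n\longrightarrow\infty\qquad(d\to\infty).$$

**Theorem 6 (Consistency on the completion).** *If $\mu,\nu\in\mathcal F_\epsilon$, then $\mathbb E|\widehat S_n-S_\epsilon(\mu,\nu)|\to0$. If $\mu\in\mathcal F_{\rm HS}\setminus\mathcal F_\epsilon$, then $\widehat\Phi(\mathbf X,\mathbf X')\to\infty$ in probability.*

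### 4.1 Parametric rate and central limit theorem

**Assumption 1.** The fields $\mu,\nu$ lie in $\mathcal F_{\rm HS}$. There are an orthonormal basis, an integer $k\ge0$, and numbers $\lambda_1,\dots,\lambda_k\ge\tau$ and $L\ge1$ such that, for independent copies $X,X'$ of either field,
$$\mathbb E\exp\Big(\sum_{j\le k}h_jX(e_j)\Big)\le2\exp\Big(\frac12\sum_{j\le k}\lambda_jh_j^2\Big)\quad(h\in\mathbb R^k),\qquad\mathbb E\exp\Big(\frac{32}\tau\langle P_k^\perp X,P_k^\perp X'\rangle\Big)\le L.$$
We put $\Lambda=L\prod_{j\le k}(2\lambda_j/\tau)$.

**Theorem 7 (Dimension-independent rate).** *Under Assumption 1, $\mu,\nu\in\mathcal F_\epsilon$, and for all $n\ge1$,*
$$\mathbb E|\widehat S_n-S_\epsilon(\mu,\nu)|\le\frac{C\epsilon\Lambda^C}{\sqrt n}.$$
*Moreover, with the potentials of Theorem 3,*
$$\sqrt n\,\big(\widehat S_n-S_\epsilon(\mu,\nu)\big)\Rightarrow\mathcal N\big(0,\ 2\operatorname{Var}_\mu(\phi_\mu-\phi)+2\operatorname{Var}_\nu(\phi_\nu-\psi)\big).$$

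For measures on a ball of radius $R$, take $k=0$ and $L=e^{32R^2/\tau}$. For sub-Gaussian measures on $\mathbb R^d$, take $k=d$ and $L=1$. These choices give bounds of the forms in [18] and [14], with larger constants in the exponents.

### 4.2 Sample complexity for sub-Gaussian fields

**Theorem 8 (Sample complexity and the Fredholm determinant).** *Let $Q$ be positive and Hilbert–Schmidt, let $\epsilon>0$, and put $D=\det(I+4Q^2/\epsilon^2)$. All $\mu,\nu\in\mathcal G(Q)$ satisfy Assumption 1 with $\Lambda\le4D^C$. Hence the central limit theorem holds, and*
$$\sup_{\mu,\nu\in\mathcal G(Q)}\mathbb E|\widehat S_n-S_\epsilon(\mu,\nu)|\le\frac{C\epsilon D^C}{\sqrt n}.$$
*For $\mu=\mathcal N(0,Q)$ and $\nu=\delta_0$,*
$$S_\epsilon(\mu,\nu)-\mathbb E\widehat S_n\ge\frac\epsilon2\Big(\frac18\log D-\log n\Big).$$
*Consequently, the least $n^*$ for which the supremum is at most $\epsilon$ satisfies $e^{-2}D^{1/8}\le n^*\le CD^C$.*

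**Discussion of results.** The bounds in [16] concern Gaussian models and involve the trace of the covariance. Theorem 8 is nonparametric and allows an infinite trace. The Hilbert–Schmidt condition cannot be relaxed, since without it $\mathcal N(0,Q)$ has infinite energy. The upper bound is uniform over discretizations, because replacing $Q$ by $TQT^*$ with $\|T\|\le1$ does not increase $D$.

If the eigenvalues of $Q$ are of order $j^{-a}$ with $a>1/2$, then $\log n^*\asymp\epsilon^{-1/a}$ as $\epsilon\to0$. This gives $\epsilon^{-1/2}$ for the Brownian covariance and $\epsilon^{-d/2}$ for the free field covariance, $d\le3$. For geometrically decaying eigenvalues, $\log n^*\asymp\log^2(1/\epsilon)$.

We have not optimized $C$. The lower bound concerns $\widehat S_n$ and is not a minimax statement.

## 5 Proofs of main results

Replacing $X$ by $X/\sqrt\tau$, we assume $\tau=1$ unless stated otherwise, and write $\Phi,S,\mathcal E$.

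### 5.1 Entropic transport with an integrable kernel

In this subsection $\mu,\nu$ are probability measures on standard Borel spaces. Unmarked integrals and norms refer to $\mu$, $\nu$ or $\mu\otimes\nu$. For $K\in L^1(\mu\otimes\nu)$ put
$$V(K)=\sup_\eta\int\eta\,(K-\log\eta),$$
over bounded densities $\eta$ of couplings. The functional $V$ is convex, monotone and lower semicontinuous on $L^1$. For integrable $a,b$,
$$V(K+a\oplus b)=V(K)+\int a+\int b,\qquad\int K\le V(K)\le\log\int e^K.\tag{5}$$
Taking conditional expectations of $\eta$ shows that $V$ is unchanged when $K$ is pulled back by measure-preserving maps of the two factors.

The next lemma uses a variant of the rounding procedure of [1].

**Lemma 1.** *Let $w>0$ with $w,\log w\in L^1$. Put $r=\int w\,d\nu$, $c=\int w\,d\mu$, $\ell=(-\log w)_+$ and $\Delta_p=\|r-1\|_p+\|c-1\|_p$. Then $V(\log w)\le\Delta_1$. When the norms on the right are finite,*
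$$-V(\log w)\le\Delta_{4/3}\,(22+4\|\ell\|_4).\tag{6}$$
*For $0<\delta\le1$, $M>0$ and $\kappa=1+\log(1+1/\delta)$,*
$$-V(\log w)\le\delta(\kappa+\|\ell\|_1)+\delta^{-1}\big[3\Delta_1(\kappa+M)+\|(\ell-M)_+\|_1\big].\tag{7}$$

*Proof.* The first bound follows from (5). For the others we may assume $w$ bounded, by applying them to $\min(w,N)$ and letting $N\to\infty$.

Let $a=\min(1,1/r)$, $b=\min(1,1/c)$ and $w'=a(x)b(y)w$. The marginal densities $r',c'$ of $w'$ are at most $1$, and
$$1-r'=(1-r)_++a\int(1-b)w\,d\nu.$$
Since $ar\le1$, Jensen's inequality bounds the $p$-th power of the $L^p$ norm of the last term by $\int(1-b)^pc\,d\nu\le\|c-1\|_p^p$. Thus $\|1-r'\|_p\le\Delta_p$, and likewise $\|1-c'\|_p\le\Delta_p$.

Put $u=1-(1-\delta)r'$, $v=1-(1-\delta)c'$, $m=\int u=\int v\ge\delta$, and $\rho=u(x)v(y)/m$. Then $\eta=(1-\delta)w'+\rho$ is a bounded coupling density. Since $\eta\le w+\rho$,
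$$-V(\log w)\le\int(w+\rho)\log(1+\rho/w)\le\int\rho\,[1+\log(1+\rho)+\ell].$$

For (6), take $\delta=\min(1,\Delta_{4/3})$, the case $\Delta_{4/3}=0$ being trivial. Then $\|u\|_{4/3},\|v\|_{4/3}\le2\delta$, so $\int\rho\le2\delta$ and $\|\rho\|_{4/3}\le4\delta$. Also $\int\rho\log(1+\rho)\le3\int\rho^{4/3}\le20\delta$. Hölder's inequality gives (6).

For (7), use $u\le\delta+1-r'$ and $v\le\delta+1-c'$. They show that $\rho'=(\rho-\delta)_+$ has integral at most $3\Delta_1/\delta$. Also $\rho'\le\rho\le1/\delta$. Bound the integrand by $(\delta+\rho')(\kappa+\ell)$, and use $\ell\le M+(\ell-M)_+$ in the term with $\rho'$. ∎

Call $K\in L^1$ *admissible* if $e^{K-a\oplus b}\in L^1$ for some integrable $a,b$.

**Lemma 2.** *If $K$ is admissible, there is a unique coupling density $\xi=e^{K-\phi\oplus\psi}$ with $\phi,\psi$ integrable. One has $V(K)=\int\phi+\int\psi$, and every bounded coupling density $\eta$ satisfies*
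$$V(K)-\int\eta(K-\log\eta)=\mathrm{KL}(\eta\|\xi).\tag{8}$$

*Proof.* Apply Theorem 2 with $R$ proportional to $e^{K-a\oplus b}\mu\otimes\nu$. Lemma 1 with $w=\xi$, $\Delta_1=0$, $M\to\infty$ and then $\delta\to0$ gives $V(\log\xi)=0$. Both identities follow from (5). ∎

On $\mathcal P_2(H)$ the kernel $\langle x,y\rangle\le\frac12\|x\|^2+\frac12\|y\|^2$ is admissible, and is integrable under every coupling. Then (8) holds for all couplings of finite entropy, so the two definitions of $\Phi$ agree.

**Lemma 3.** *Let $K_n\to K$ in $L^1$, all these kernels being admissible.*

1. *If $V(K_n)\to V(K)$, then $\xi_n\to\xi$, $\log\xi_n\to\log\xi$ and $\phi_n\oplus\psi_n\to\phi\oplus\psi$ in $L^1$.*
2. *If $e^{K_n}\to e^K$ in $L^1$, then $V(K_n)\to V(K)$.*

*Proof.* (1) By (8), $\mathrm{KL}(\eta\|\xi_n)\to\mathrm{KL}(\eta\|\xi)$ for each bounded $\eta$, and this limit can be made arbitrarily small. Pinsker's inequality gives $\xi_n\to\xi$ in $L^1$. The nonnegative functions $\xi_n-\log\xi_n$ converge in measure, and their integrals $1+V(K_n)-\int K_n$ converge to the integral of the limit. Scheffé's lemma gives the remaining assertions.

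(2) Only the upper bound needs proof. Let $f,g$ be the truncations of $\phi,\psi$ to $[-M,M]$. By (5),
$$\limsup_nV(K_n)\le\int f+\int g+\log\int e^{K-f\oplus g}.$$
The function $f\oplus g$ lies between $0$ and $\phi\oplus\psi$, so the last integrand is at most $e^K+\xi$. As $M\to\infty$, the right side tends to $V(K)$. ∎

### 5.2 Proofs for the energy

Write $K=\langle x,y\rangle$ and $K_d=\sum_{j\le d}x_jy_j$. For positive measures $\alpha,\beta$ that have densities with respect to fields in $\mathcal F_{\rm HS}$, put
$$[\alpha,\beta]=\iint e^K\,d\alpha\,d\beta,\qquad\mathcal M=\{\alpha:[\alpha,\alpha]<\infty\}.$$
Since $K$ is a limit in measure, the dominating fields play no role. This form, and the measures $\alpha_\mu=e^{-\phi_\mu}\mu$ below, are adapted from the compact theory in [5, 13].

**Lemma 4.** *The form $[\cdot,\cdot]$ is finite on $\mathcal M\times\mathcal M$ and positive semidefinite on the span of $\mathcal M$. If $\alpha\in\mathcal M$ is carried by $H$ and $\|T\|\le1$, then $[T\alpha,T\alpha]\le[\alpha,\alpha]$.*

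*Proof.* For finite signed measures with bounded support in $H$,
$$[\alpha,\beta]=\sum_{m\ge0}\frac1{m!}\Big\langle\int x^{\otimes m}d\alpha,\int y^{\otimes m}d\beta\Big\rangle.$$
This proves the assertions and the Cauchy–Schwarz inequality for such measures. Monotone convergence extends them to increasing limits of positive measures of this kind.

For a general $\alpha=a\mu$ we claim that $[P_d\alpha,P_d\alpha]\le[\alpha,\alpha]$. By monotone convergence we may assume that $a$ is bounded and vanishes when $\|P_dx\|$ is large. Now $e^K\ge e^{K_d}+e^{K_d}(K-K_d)$, and
$$\iint e^{K_d}(K-K_d)\,d\alpha\,d\alpha=\sum_{j>d}[P_d(x_j\alpha),P_d(x_j\alpha)]\ge0.$$
This proves the claim. With Fatou's lemma it gives $[P_d\alpha,P_d\alpha]\to[\alpha,\alpha]$. Apply this also to $\alpha+\beta$, for $\alpha,\beta\in\mathcal M$. The limit is finite by Cauchy–Schwarz on $H$, and polarization gives $[P_d\alpha,P_d\beta]\to[\alpha,\beta]$. Positive semidefiniteness passes to the limit. ∎

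**Lemma 5.** *For every field, $\mathcal E(P_d\mu)\uparrow\mathcal E(\mu)$, and*
$$\mathcal E(P_d\mu)+\mathcal E(P_d^\perp\mu)\le\mathcal E(\mu),\qquad\|\Gamma_\mu\|_{\rm HS}\le2\sqrt{\mathcal E(\mu)}+2\mathcal E(\mu).\tag{9}$$
*If $\mu\in\mathcal F_{\rm HS}$, then $\mathcal E(\mu)=\Phi(\mu,\mu)$. If this number is finite, $K$ is admissible for $\mu\otimes\mu$.*

*Proof.* (i) Let first $\mu\in\mathcal P_2(H)$, and write $E(\mu)=\Phi(\mu,\mu)=2\int\phi_\mu\,d\mu$. For a measure $\beta$ on $H$ put $F_\beta(x)=\int e^{\langle x,y\rangle}d\beta(y)$. The marginal condition gives $[\alpha_\mu,\alpha_\mu]=1$ and $\log F_{\alpha_\mu}=\phi_\mu$ almost everywhere. By the Jensen and Cauchy–Schwarz inequalities,
$$2\int\log F_\beta\,d\mu\le E(\mu)+2\log[\alpha_\mu,\beta]\le E(\mu)+\log[\beta,\beta].$$
We make three choices of $\beta$.

- For $\|T\|\le1$, the choice $\beta=T^*\alpha_{T\mu}$ gives $E(T\mu)\le E(\mu)$.
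- The convolution $\beta=\alpha_{P_d\mu}*\alpha_{P_d^\perp\mu}$ has $[\beta,\beta]=1$, and gives $E(P_d\mu)+E(P_d^\perp\mu)\le E(\mu)$.
- Let $\Gamma_\mu\ne0$, $0<s\le\frac12$, $B=s\Gamma_\mu/\|\Gamma_\mu\|_{\rm HS}$ and $\beta=\mathcal N(0,B)$. Then $[\beta,\beta]=\det(I-B^2)^{-1/2}\le e^{s^2}$, so $s\|\Gamma_\mu\|_{\rm HS}\le E(\mu)+s^2$. Optimizing $s$ gives the second bound in (9) for $E$.

(ii) For any field and any finite-rank contraction $T$, we have $TP_dX\to TX$ in $L^2(\Omega;H)$. Lower semicontinuity of $V$ gives
$$E(T\mu)\le\liminf_dE(TP_d\mu)\le\lim_dE(P_d\mu).$$
Thus $E(P_d\mu)=\mathcal E(P_d\mu)\uparrow\mathcal E(\mu)$. Applying (i) to $P_m\mu$ and letting $m\to\infty$ proves (9).

(iii) Let $\mu\in\mathcal F_{\rm HS}$. Lower semicontinuity gives $V(K)\le\mathcal E(\mu)$. For the converse, let $\gamma_d$ be the optimal self-coupling of $P_d\mu$. Take a finite partition of $P_dH$ into sets of positive measure, regarded also as cylinder sets, and put
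$$\eta=\sum_{A,B}\frac{\gamma_d(A\times B)}{\mu(A)\mu(B)}\mathbf 1_{A\times B}.$$
This is a bounded coupling density with entropy at most that of $\gamma_d$. It is a positive semidefinite kernel by Lemma 4, so $\int\eta(K-K_d)=\sum_{j>d}\int\eta\,x_jy_j\ge0$. Along refining partitions that generate the Borel sets, the conditional means of $P_dX$ converge in $L^2$. Hence $\int\eta K_d\to\int K_d\,d\gamma_d$, and $V(K)\ge E(P_d\mu)$ for every $d$.

(iv) Suppose $\mathcal E(\mu)<\infty$, and let $\phi_d=\phi_{P_d\mu}\circ P_d$. Jensen's inequality gives $\phi_d(x)\ge\int K_d(x,y)\,d\mu(y)-\frac12\mathcal E(\mu)$. Since also $\int\phi_d\le\frac12\mathcal E(\mu)$, the sequence $(\phi_d)$ is bounded in $L^1$. By Komlós' theorem [12], an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere to an integrable function. Call this limit $a$. The corresponding means of $K_d$ converge to $K$ in $L^2$. As $\int e^{K_d-\phi_d\oplus\phi_d}=1$, convexity of the exponential and Fatou's lemma give $\int e^{K-a\oplus a}\le1$. ∎

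**Proof of Proposition 1.** Part 1 is contained in Lemma 5.

For part 2, use an eigenbasis of $Q$ with eigenvalues $q_j$, and put $a_d=\frac12\sum_{j\le d}q_jx_j^2$. The sub-Gaussian bound gives $\int e^{K_d-a_d}\le2$ and $\int x_j^2\,d\mu\le Cq_j$. By (5), $\mathcal E(P_d\mu)\le\log2+C\|Q\|_{\rm HS}^2$. Scaling covers every $\epsilon$.

For part 3, the inclusions follow from (2) and part 1, and the first is strict by part 2. For the others, restore $\tau$ and fix $\tau_0>0$. Let $\theta$ be uniform on the circle, and let $\mu$ have coordinates $\sqrt{\tau_0/j}\,(\cos j\theta,\sin j\theta)$, $j\ge1$. Then $\mu\in\mathcal F_{\rm HS}$ and
$$K=-\tau_0\log\big|2\sin\tfrac{\theta-\theta'}2\big|.$$
The kernels $\min(K,M)$ are rotation invariant, so their potentials are constant and the upper bound in (5) is attained. Letting $M\to\infty$ gives $\mathcal E_\epsilon(\mu)=\tau\log\int e^{K/\tau}$. This is finite exactly when $\tau>\tau_0$. ∎

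### 5.3 Proofs for completion and convergence

**Lemma 6.** *A sequence of fields with bounded energy has a subsequence with $\mu_n\rightharpoonup\mu$ for some field $\mu$. Whenever $\mu_n\rightharpoonup\mu$, one has $\mathcal E(\mu)\le\liminf_n\mathcal E(\mu_n)$. If also the energies are bounded, the fields can be realized on one probability space so that every coordinate converges in $L^1$.*

*Proof.* By (9), bounded energy implies that $\|\Gamma_{\mu_n}\|$ is bounded. The laws are therefore tight on $\mathbb R^{\mathbb N}$. The same bound shows that each limit point is a field, and that weak convergence on $\mathbb R^{\mathbb N}$ implies $\rightharpoonup$. In a Skorokhod representation the coordinates converge almost surely and are bounded in $L^2$, so they converge in $L^1$. The kernels $K_d$ then converge in $L^1$, which gives $\mathcal E(P_d\mu)\le\liminf_n\mathcal E(P_d\mu_n)\le\liminf_n\mathcal E(\mu_n)$. Let $d\to\infty$. For a general sequence with finite lower limit, pass to a subsequence attaining it. ∎

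**Proof of Theorem 3.** (1) By Lemmas 5 and 2, the potentials $\phi_\mu,\phi_\nu$ exist, and $\alpha_\mu,\alpha_\nu$ have norm one for the seminorm of $[\cdot,\cdot]$. Hence
$$\int e^{K-\phi_\mu\oplus\phi_\nu}\,d(\mu\otimes\nu)=[\alpha_\mu,\alpha_\nu]\le1.$$
So $K$ is admissible for $\mu\otimes\nu$. Apply Lemma 2 and Pinsker's inequality.

(2) By (5),
$$S(\mu,\nu)\ge-2\log[\alpha_\mu,\alpha_\nu]\ge[\alpha_\mu-\alpha_\nu,\alpha_\mu-\alpha_\nu]\ge0.$$
If $S(\mu,\nu)=0$, then $[\alpha_\mu,\delta_h]=[\alpha_\nu,\delta_h]<\infty$ for all $h\in H$. The finite-dimensional marginals of $\alpha_\mu$ and $\alpha_\nu$ thus have equal Laplace transforms, so $\alpha_\mu=\alpha_\nu=:\alpha$. Then $e^{\phi_\mu(x)}=\int e^{K(x,y)}d\alpha(y)=e^{\phi_\nu(x)}$ almost everywhere, and $\mu=\nu$.

(3) Realize $\mu_n,\mu$ as $X_n,X$ and $\nu_n,\nu$ as $Y_n,Y$ by Lemma 6. A prime denotes the same field on a second copy of the space. By (9) and Lemma 6,
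$$\limsup_n\mathcal E(P_d^\perp\mu_n)\le\mathcal E(\mu)-\mathcal E(P_d\mu)\longrightarrow0\qquad(d\to\infty),$$
and likewise for $\nu_n$. By (4) and (9), the tails of all pairings are therefore asymptotically small in $L^2$. Their finite partial sums converge in $L^1$. Consequently, in $L^1$,
$$\langle X_n,X_n'\rangle\to\langle X,X'\rangle,\qquad\langle X_n,X'\rangle\to\langle X,X'\rangle,\qquad\langle X_n,Y_n\rangle\to\langle X,Y\rangle.$$
Lemma 3(1), applied to the first of these, gives $\phi_{\mu_n}(X_n)\to\phi_\mu(X)$ in $L^1$. Fatou's lemma, applied to the second, then gives $\liminf_n[\alpha_{\mu_n},\alpha_\mu]\ge1$. Thus $\alpha_{\mu_n}\to\alpha_\mu$ in the seminorm, and likewise $\alpha_{\nu_n}\to\alpha_\nu$.

The kernels $\widetilde K_n=\langle X_n,Y_n\rangle-\phi_{\mu_n}(X_n)-\phi_{\nu_n}(Y_n)$ converge in $L^1$ to the corresponding $\widetilde K$. Moreover,
$$\int e^{\widetilde K_n}=[\alpha_{\mu_n},\alpha_{\nu_n}]\to[\alpha_\mu,\alpha_\nu]=\int e^{\widetilde K}.$$
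By Scheffé's lemma, $e^{\widetilde K_n}\to e^{\widetilde K}$ in $L^1$. Lemma 3(2) gives $S(\mu_n,\nu_n)=-2V(\widetilde K_n)\to S(\mu,\nu)$. Lemma 3(1) gives $L^1$ convergence of the optimal densities.

(4) Since $\|T_n^*h-h\|^2\le2\|h\|^2-2\langle h,T_nh\rangle\to0$, we have $(T_nX)(h)\to X(h)$ in $L^2$. By definition $\mathcal E(T_n\mu)\le\mathcal E(\mu)$, so Lemma 6 gives convergence in energy. Apply the proof of (3) with $X_n=T_nX$ and $Y_n=T_n'Y$.

For the converse, let $\mu\in\mathcal F_\epsilon$ and $\nu\in\mathcal F_0$. Scalar multiples below denote dilations. By scaling, all dilations of $\nu$ have finite energy. Part 2 and convexity of $V$ give
$$2\Phi(\mu,\nu)=2\Phi(\mu/\sqrt2,\sqrt2\nu)\le\tfrac12\mathcal E(\mu)+\mathcal E(\sqrt2\nu),$$
and hence
$$S(\mu,\nu)\ge\tfrac12\mathcal E(\mu)-\mathcal E(\sqrt2\nu).\tag{10}$$
If instead $\mathcal E(\mu)=\infty$, then $\mathcal E(T_n\mu)\to\infty$ by Lemma 6, and (10) applies to $T_n\mu$. ∎

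The following identity takes the place of the triangle inequality, which fails for the Sinkhorn divergence [13].

**Lemma 7.** *If $\mu_n\rightharpoonup\mu$, $\mathcal E(\mu_n)\to E_\infty<\infty$ and $\nu\in\mathcal F_0$, then*
$$S(\mu_n,\nu)\to S(\mu,\nu)+\big(E_\infty-\mathcal E(\mu)\big),\tag{11}$$
*and both terms on the right are nonnegative.*

*Proof.* Nonnegativity is already known, so we must show $\Phi(\mu_n,\nu)\to\Phi(\mu,\nu)$. Realize $X_n$ and $X_\infty=X$ as in Lemma 6, and let $R$ bound their energies. The functions $J_n(Y)=V(\langle X_n,Y\rangle)$, $n\le\infty$, are convex in the field $Y$ and vanish at $0$. By Theorem 3(2), applied to $\pm Y$, we have $|J_n(Y)|\le\frac12(R+\mathcal E(Y))$.

For $0<\theta<1$, convexity along the line through $Y$ in direction $Z$ gives
$$|J_n(Y)-J_n(Y-Z)|\le\theta\max_\pm\big[J_n(Y\pm Z/\theta)-J_n(Y)\big].$$
Using $J_n(Y\pm Z/\theta)\le\frac12J_n(2Y)+\frac12J_n(\pm2Z/\theta)$, we obtain
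$$|J_n(Y)-J_n(Y-Z)|\le\theta\,[R+\mathcal E(2Y)+\mathcal E(2Z/\theta)].$$
Let $Y$ have law $\nu$ and take $Z=P_d^\perp Y$. For each $\theta$, Lemma 5 gives $\mathcal E(2Z/\theta)\to0$ as $d\to\infty$. Hence $J_n(P_dY)\to J_n(Y)$ uniformly in $n$. Energy is at most the second moment, so the same estimate lets us replace $P_dY$ by a bounded truncation $W$. Finally,
$$|J_n(W)-J_\infty(W)|\le\|W\|_\infty\,\mathbb E\|P_d(X_n-X)\|\to0.\qquad∎$$

**Proof of Theorem 4.** A sequence that converges in energy is Cauchy by Theorem 3(3).

Conversely, let $(\mu_n)$ be Cauchy. Fixing one large $m$ and taking $\nu=\mu_m$ in (10) shows that the energies are bounded. Take any subsequence along which $\mu_n\rightharpoonup\mu$ and $\mathcal E(\mu_n)\to E_\infty$. By (11),
$$0\le E_\infty-\mathcal E(\mu)\le\limsup_nS(\mu_n,\mu_m),$$
and the right side tends to $0$ as $m\to\infty$. So the subsequence converges in energy. If $\mu'$ is another such limit, then $S(\mu,\mu')=0$ by Theorem 3(3), whence $\mu'=\mu$. By Lemma 6 the whole sequence converges.

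The next two assertions follow from Theorem 3(2)–(4).

For the last, Lemma 6 shows that the sets $G_u=\{(\mu,t):\mu\in\mathcal F_\epsilon,\ \mathcal E(\mu)\le t-u\}$ are closed in the Polish space $\mathcal P(\mathbb R^{\mathbb N})\times\mathbb R$. The graph of $\mathcal E$ is $G_0\setminus\bigcup_{m\ge1}G_{1/m}$. It is a $G_\delta$ set, hence Polish. ∎

**Proof of Theorem 5.** The right side of the equivalence is convergence in energy, which implies the left side by Theorem 3(3). If $S(\mu_n,\mu)\to0$, the energies are bounded by (10). By (11), every subsequential limit $(\mu',E_\infty)$ satisfies $\mu'=\mu$ and $E_\infty=\mathcal E(\mu)$. This proves the equivalence.

Let $s=\epsilon/\epsilon'\le1$, and let $\xi_n$ be the optimal self-coupling densities, realized as in the proof of Theorem 3(3). Then
$$\mathcal E_{\epsilon'}(\mu_n)=\mathcal E(\mu_n)+s^{-1}V(s\log\xi_n).$$
Lemma 3(1) shows that $s\log\xi_n$ and $\xi_n^s$ converge in $L^1$. By Lemma 3(2), $\mathcal E_{\epsilon'}(\mu_n)\to\mathcal E_{\epsilon'}(\mu)$.

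Finally, restore $\tau$, put $\tau_0=\epsilon_0/2$, and let $\mu_n$ be uniform on $\{\sqrt{\tau_0\log n}\,e_j:j\le n\}$. Its potential is constant, so
$$S_\epsilon(\mu_n,\delta_0)=\tau\log\Big(1+\frac{n^{\tau_0/\tau}-1}n\Big).\qquad∎$$

### 5.4 Proofs for the finite sample approximations

Let $\widehat\mu,\widehat\nu$ be the empirical measures of $\mathbf X,\mathbf Y$, and let $\widehat V$ be the functional $V$ for these marginals. For an admissible kernel $K$, (5) and Lemma 2 give
$$\widehat V(K)-V(K)=\int\phi\,d(\widehat\mu-\mu)+\int\psi\,d(\widehat\nu-\nu)+\widehat V(\log\xi).\tag{12}$$
We estimate the last term by Lemma 1, with $r=\int\xi\,d\widehat\nu$ and $c=\int\xi\,d\widehat\mu$. The idea of testing the population density against the empirical marginals comes from [18, 21].

**Proof of Theorem 6.** For almost every $x$, the law of large numbers gives $\mathbb E|r(x)-1|\to0$, and this expectation is at most $2$. The same holds for $c$, so $\mathbb E\Delta_1\to0$. Take expectations in (7) and let $n\to\infty$, $M\to\infty$ and $\delta\to0$, in that order. Together with $\widehat V(\log\xi)\le\Delta_1$, this gives $\mathbb E|\widehat V(\log\xi)|\to0$. By (12), $\widehat V(K)\to V(K)$ in $L^1$ for every admissible $K$. This proves the first assertion.

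For the second, $\min(K,M)$ is admissible and $\widehat V(K)\ge\widehat V(\min(K,M))$. Moreover $V(\min(K,M))\uparrow V(K)=\mathcal E(\mu)=\infty$. ∎

In the next two lemmas Assumption 1 is in force. Write $K=K_k+K^\perp$. The Cauchy–Schwarz inequality of Lemma 4, applied to $\sqrt{32}P_k^\perp X$ and $\pm\sqrt{32}P_k^\perp Y$, and Jensen's inequality give
$$\int e^{sK^\perp}d(\mu\otimes\nu)\le L,\qquad|s|\le32.\tag{13}$$
Since $K_k\le\frac12\|P_kx\|^2+\frac12\|P_ky\|^2$, (5) gives $\Phi(\mu,\nu)\le C\sum_j\lambda_j+\log L\le C\Lambda$. This applies also to $(\mu,\mu)$ and $(\nu,\nu)$, so both fields have finite energy.

**Lemma 8.** *With the normalization $\int\phi=\int\psi$, the $L^4$ norms of $\phi$, $\psi$ and $\log\xi$ are at most $C\Lambda^2$.*

*Proof.* For $j\le k$ we have $\|x_j\|_8,\|y_j\|_8\le C\sqrt{\lambda_j}$. With (13), this gives $\|K\|_4\le C\Lambda$. Hence $\Phi=\Phi(\mu,\nu)$ satisfies $|\Phi|\le C\Lambda$. The marginal conditions and Jensen's inequality give
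$$\phi\ge\int K\,d\nu-\Phi/2,\qquad\psi\ge\int K\,d\mu-\Phi/2.$$
Insert the second bound into $e^\phi=\int e^{K-\psi}d\nu$, and apply Cauchy–Schwarz and Assumption 1. With $m_j=\int x_j\,d\mu$, we obtain
$$\phi(x)\le\frac{\Phi+\log2}2+\sum_{j\le k}\lambda_j(x_j-m_j)^2+\frac12\log W(x),$$
where
$$W(x)=\int\exp\Big(2K^\perp(x,y)-2\int K^\perp(x',y)\,d\mu(x')\Big)d\nu(y).$$
Cauchy–Schwarz, Jensen and (13) give $\int W\,d\mu\le L$, so $\|(\log W)_+\|_4\le CL$. Thus $\|\phi\|_4\le C\Lambda^2$. The same holds for $\psi$, and $\log\xi=K-\phi\oplus\psi$. ∎

The main estimate concerns the mixed norm
$$\|f\|_*=\Big(\int\|f(x,\cdot)\|_{L^2(\nu)}^{4/3}\,d\mu(x)\Big)^{3/4}.$$
Its proof shows that any coupling can be replaced by one with the same marginals, little mutual information, and nearly the same expected inner product.

**Lemma 9.** *$\|\xi\|_*\le C\Lambda^C$, and the same bound holds with the variables interchanged.*

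*Proof.* (i) *An entropy representation.* Put $f=\min(\xi,M)$, $g(x)=\|f(x,\cdot)\|_{L^2(\nu)}$ and $N=\|f\|_*$. By monotone convergence it suffices to bound $N$ independently of $M$.

Let $\omega$ be the probability measure with density $N^{-4/3}g^{-2/3}f^2$ with respect to $\mu\otimes\nu$. This density lies in $L^2$, because $\int g^{-4/3}f^4\le M^2\int g^{2/3}<\infty$. Let $\alpha,\beta$ be the marginals of $\omega$, and define the finite numbers
$$A=\mathrm{KL}(\alpha\|\mu),\qquad B=\mathrm{KL}(\beta\|\nu),\qquad\mathsf I=\mathrm{KL}(\omega\|\alpha\otimes\beta).$$
The density of $\alpha$ is $(g/N)^{4/3}$, and the conditional density of $y$ given $x$ is $(f/g)^2$. Hence $A=\frac43\mathbb E_\omega\log(g/N)$ and $B+\mathsf I=2\mathbb E_\omega\log(f/g)$. Since $f\le\xi$,
$$\log N\le\mathbb E_\omega\log\xi-\tfrac34A-\tfrac12(B+\mathsf I).\tag{14}$$

For $j\le k$ put $s_j=\int x_j^2\,d\alpha$ and $t_j=\int y_j^2\,d\beta$. Integrating the first bound of Assumption 1 over independent $h_j\sim\mathcal N(0,1/(2\lambda_j))$ gives $\int\exp(\sum_jx_j^2/(4\lambda_j))\,d\mu\le2^{1+k/2}$. The entropy inequality $\int F\,d\alpha\le\mathrm{KL}(\alpha\|\mu)+\log\int e^Fd\mu$, and its counterpart for $\beta$, yield
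$$\sum_j\frac{s_j+t_j}{\lambda_j}\le4(A+B)+8(k+1).\tag{15}$$

(ii) *Eliminating the potentials.* Let $\omega'$ be any coupling of $\alpha,\beta$ with $\mathsf I'=\mathrm{KL}(\omega'\|\alpha\otimes\beta)<\infty$. By (13), (15) and Lemma 8, the functions $K,\phi,\psi$ are integrable under both $\omega$ and $\omega'$.

Both $\xi\,(\mu\otimes\beta)$ and $\xi\,(\alpha\otimes\nu)$ are probability measures. The entropy inequality therefore gives
$$\mathbb E_{\omega'}\log\xi\le\mathsf I'+\min(A,B)\le\mathsf I'+\tfrac58A+\tfrac38B.$$
The potentials have the same expectation under $\omega$ and $\omega'$. Thus (14) implies
$$\log N\le\mathbb E_\omega K-\mathbb E_{\omega'}K+\mathsf I'-\tfrac12\mathsf I-\tfrac18(A+B).$$
The entropy inequality and (13) also give
$$32\,\mathbb E_\omega K^\perp\le A+B+\mathsf I+\log L,\qquad-32\,\mathbb E_{\omega'}K^\perp\le A+B+\mathsf I'+\log L.$$
Consequently,
$$\log N\le\mathbb E_\omega K_k-\mathbb E_{\omega'}K_k+2\mathsf I'-\tfrac1{16}(A+B)+\log L.\tag{16}$$

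(iii) *Choosing $\omega'$.* We resample given a noisy observation, a device used for self-couplings in [4, Theorem 6.4]. Let $(x,y)\sim\omega$, and let $U=(x_j+\lambda_j^{-1/2}Z_j)_{j\le k}$ with independent standard normal $Z_j$. Given $U$, draw $x'$ from the conditional law of $x$, independently of $(x,y)$. Let $\omega'$ be the law of $(x',y)$.

Data processing and the Gaussian maximum entropy bound give
$$2\mathsf I'\le\sum_j\log(1+\lambda_js_j)\le\sum_j\Big[\log(1+64\lambda_j^2)+\frac{s_j}{64\lambda_j}\Big].$$
Since $\mathbb E(x_j-\mathbb E[x_j\mid U])^2\le1/\lambda_j$,
$$\mathbb E_\omega K_k-\mathbb E_{\omega'}K_k=\sum_j\mathbb E\big[(x_j-\mathbb E[x_j\mid U])\,y_j\big]\le\sum_j\sqrt{\frac{t_j}{\lambda_j}}\le\sum_j\Big[\frac{t_j}{64\lambda_j}+16\Big].$$
Insert these bounds and (15) into (16). The terms in $A+B$ cancel, leaving
$$\log N\le\log L+\sum_j\log(1+64\lambda_j^2)+17k+1\le C(1+\log\Lambda).\qquad∎$$

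**Proof of Theorem 7.** (i) *The rate.* Let $p=4/3$. Conditioning on $\mathbf X$ and computing a variance gives, for any $h$ with $\|h\|_*<\infty$,
$$\Big(\mathbb E\Big\|\int h(\cdot,y)\,d(\widehat\nu-\nu)(y)\Big\|_{L^p(\widehat\mu)}^p\Big)^{1/p}\le\frac{\|h\|_*}{\sqrt n}.\tag{17}$$
By Lemma 9, $(\mathbb E\Delta_p^p)^{1/p}\le C\Lambda^C/\sqrt n$. Lemma 1, Hölder's inequality and Lemma 8 now give
$$\mathbb E|\widehat V(\log\xi)|\le(\mathbb E\Delta_p^p)^{1/p}\big(22+4\|\log\xi\|_{L^4(\mu\otimes\nu)}\big)\le C\Lambda^C/\sqrt n.$$
The two linear terms in (12) obey the same bound by Lemma 8. Apply this to each of the four terms of $\widehat S_n$.

(ii) *The limit law.* It suffices to prove $\widehat V(\log\xi)=o_{\mathbb P}(n^{-1/2})$. Adding the four expansions (12) and applying the classical central limit theorem then gives the stated variance.

For bounded centered functions $a,b$ put
$$\mathcal L(a,b)=\Big(a+\int\xi b\,d\nu,\ \ b+\int\xi a\,d\mu\Big).$$
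Both components are bounded and centered. The range of $\mathcal L$ is dense among centered pairs in $L^p(\mu)\times L^p(\nu)$. Indeed, suppose a centered pair $(f,g)\in L^4\times L^4$ annihilates it. Then $\int(f\oplus g)(a\oplus b)\xi=0$ for all such $a,b$. Approximation in $L^2$ gives $\int(f\oplus g)^2\xi=0$, and $\xi>0$ forces $f=g=0$.

Fix $\theta>0$. The function $\xi-1$ is centered in each variable. It can therefore be approximated in $\|\cdot\|_*$ by finite sums of products of bounded centered functions, and similarly with the variables interchanged. By (17),
$$(r-1,c-1)=\sum_{i=1}^m\zeta_iu_i+R_n,\qquad\mathbb E\|R_n\|\le\theta/\sqrt n.$$
Here $\|\cdot\|$ is the sum of the two empirical $L^p$ norms. Each $u_i$ is a fixed bounded centered pair, each $\zeta_i$ is the sample mean of a fixed bounded centered function, and $m$ does not depend on $n$.

Since $(\mathbb E\zeta_i^4)^{1/4}=O(n^{-1/2})$, Hölder's inequality lets us replace each $u_i$ by a sufficiently close $\mathcal L(a_i,b_i)$. After redefining $R_n$,
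$$(r-1,c-1)=\mathcal L(a,b)+R_n,\qquad(a,b)=\sum_i\zeta_i(a_i,b_i),\qquad\mathbb E\|R_n\|\le2\theta/\sqrt n.$$
The sup norms of $a,b$ are $O_{\mathbb P}(n^{-1/2})$. The empirical means of $a$, $b$ and both components of $\mathcal L(a,b)$ are $O_{\mathbb P}(n^{-1})$. Hence (5) gives
$$\widehat V(\log\xi)\le\int(r-1)\,d\widehat\mu\le\|R_n\|+O_{\mathbb P}(n^{-1}).$$

For the lower bound let $w=\xi\,(1-a\oplus b)$. With probability tending to one, $w\ge\xi/2$. The first empirical marginal of $w$ satisfies
$$\int w\,d\widehat\nu-1=R_n^{(1)}-a(r-1)-\int\xi b\,d(\widehat\nu-\nu).$$
The last two terms have norm $O_{\mathbb P}(n^{-1})$, by (17) applied to $\xi$ and to each $\xi b_i$. The second marginal is treated in the same way. Since $\log\xi\ge\log w+a\oplus b$, (6) gives
$$\widehat V(\log\xi)\ge-\big(26+4\|\log\xi\|_{L^4(\widehat\mu\otimes\widehat\nu)}\big)\|R_n\|-O_{\mathbb P}(n^{-1}).$$
The factor in parentheses is bounded in probability and does not depend on $\theta$. As $\theta$ is arbitrary, the claim follows. ∎

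**Proof of Theorem 8.** (i) *The upper bound.* Use an eigenbasis of $Q$, listing first the $k$ eigenvalues $q_j>1/64$, and put $\lambda_j=\max(1,q_j)$ for $j\le k$. Apply the sub-Gaussian bound to $X'$, linearize the resulting square with Gaussian variables, and apply the bound to $X$. For finite sums this gives the following estimate, and Fatou's lemma extends it to the full tail:
$$\mathbb E\,e^{32\langle P_k^\perp X,P_k^\perp X'\rangle}\le4\prod_{j>k}(1-32^2q_j^2)^{-1/2}\le4\prod_{j>k}(1+q_j^2)^C.$$
For $j\le k$ we have $2\lambda_j\le(1+q_j^2)^C$. Since $D=\prod_j(1+q_j^2)$ when $\tau=1$, it follows that $\Lambda\le4D^C$. Theorem 7 applies.

(ii) *The lower bound.* For $\nu=\delta_0$ we have $S(\mu,\nu)=V(K)$ and $\widehat S_n=\widehat V(K)$, both computed for two copies of $\mu$. An empirical coupling density is at most $n$, so its entropy is at most $\log n$. Therefore
$$\widehat V(K)\le2\widehat V(K/2)+\log n.$$
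For any admissible kernel, (5) gives $\mathbb E\widehat V(\log\xi)\le\mathbb E\int(r-1)\,d\widehat\mu=0$. By (12), $\mathbb E\widehat V(K/2)\le V(K/2)$, and hence
$$S(\mu,\nu)-\mathbb E\widehat S_n\ge V(K)-2V(K/2)-\log n.$$
By Lemma 5, formula (3) extends to Hilbert–Schmidt covariances. It gives $V(K)$ at $\tau=1$ and $2V(K/2)$ at $\tau=2$. Let $\rho_j$ be the maximizers at $\tau=2$, so that $q_j=2\rho_j/(1-\rho_j^2)$. Then
$$\sqrt{1+q_j^2}=\frac{1+\rho_j^2}{1-\rho_j^2}\le(1-\rho_j^2)^{-2}.$$
Using these $\rho_j$ as competitors at $\tau=1$, we obtain
$$V(K)-2V(K/2)\ge-\frac12\sum_j\log(1-\rho_j^2)\ge\frac18\log D.$$
The bounds on $n^*$ follow from (i) and (ii). ∎
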